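\documentclass{article}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint,times}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\opd}{\mathrm{d}}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Optimal latent dimension and identifiability of\\ low bending and low distortion encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An encoder for a data manifold can be trained by penalizing distortion and bending of its image. The resulting loss is nonconvex, and the latent dimension has to be guessed in advance. We show that for a generic closed Riemannian manifold the loss nevertheless selects one encoder and one dimension. There is a smooth map into some $\R^d$ such that, in every sufficiently large latent space, each local minimizer of the limit loss equals this map up to a rigid motion. Without genericity, all local minimizers are still global and induce the same metric, and the number of dimensions they use is bounded by an eigenvalue count of the Laplacian. These results hold for the regularized distortion penalty in every dimension and for the singular penalty on surfaces. The dimension bound is sharp up to a constant factor. For the rotation group we prove that the optimal encoder uses exactly nine dimensions, as had been observed numerically. On the three-sphere we find metrics for which every optimal encoder identifies arbitrarily many points.
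\end{abstract}

\section{Introduction}
\label{sec:intro}
Manifold learning replaces a curved set of high-dimensional data by a copy in a Euclidean latent space. When the copy is found by minimizing a loss functional, one would like it to depend on the data alone. In practice it may also depend on the size of the latent space and on the local minimum at which the training stops.

Braunsmann, Rajkovi\'c, Rumpf and Wirth \cite{BRRW21} proposed a loss which asks the encoder to be nearly \emph{isometric} and nearly \emph{flat}. They identified its local limit and proved that this limit has a minimizer in each sufficiently large latent dimension. In \cite{BRRW24} they regularized the distortion penalty and proved Mosco convergence of network approximations. In \cite{BRRW21} they point out that nonconvexity stands in the way of uniqueness. They also report that an encoder for $SO(3)$ with $64$ available dimensions occupied nine, although five suffice topologically. This raises three questions. Does the benefit of additional dimensions always come to an end? Are there spurious local minima? Is the optimal encoder determined by the manifold?

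Losses built from squared distances are often convex in the \emph{Gram matrix}. This underlies maximum variance unfolding \cite{WeSa06,SBXD06} and the stress matrices of rigidity theory \cite{Co82}. Nayatani \cite{Na25} developed such a duality for short maps of maximal variance from a manifold into Hilbert space, and solved it for flat two-tori and for left-invariant metrics on $SU(2)$. For finitely many points, rank deficient local minimizers of the factorized problem are global \cite{BuMo05,JBAS10}. The general conditions that force rank deficiency grow with the size of the problem \cite{BVB16}, so they give no information on a continuum. Thresholds independent of the number of points were recently obtained for the squared stress with complete and exactly Euclidean distance data \cite{Cr26,YaZh26}.

A \emph{stabilization of the target dimension} is known for the harmonic maps which arise in eigenvalue optimization \cite{KaSt20,KaSt22,Vi25}. There the coordinates of the map lie in the kernel of one elliptic operator, and we borrow this mechanism. Uniqueness is then obstructed by quadratic relations between the gradients of functions in the kernel. For eigenspaces of the Laplacian, relations of this kind appear in Besson's criterion for the \emph{strong Arnold hypothesis}, and Greilhuber and Kepplinger \cite{GrKe23} used unique continuation to show that they are exceptional. Their theorem does not apply here. Our operator has order four, and its coefficients depend on the unknown minimizer, so they cannot be perturbed freely.

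\paragraph{Our contribution.}
We answer the three questions for closed manifolds. The first two items concern the penalty of \cite{BRRW24} in every dimension and the singular penalty of \cite{BRRW21} on surfaces.
\begin{itemize}
\item The latent dimension \emph{saturates}. There is a number $N$ such that in any latent dimension $l>N$ every local minimizer is smooth, spans at most $N$ dimensions, and is optimal among encoders of all dimensions (Theorem~\ref{thm:sat}). For the regularized penalty, saturation and global optimality also hold for the nonlocal loss, uniformly in the small locality radius (Theorem~\ref{thm:nonlocal}).
\item Our main result is that the encoder is \emph{identifiable}. For an open and dense set of metrics, all local minimizers of the limit loss in all dimensions $l>N$ are congruent (Theorem~\ref{thm:main}). Genericity cannot be dropped.
\item For $SO(3)$ the unique optimal encoder maps a rotation to a multiple of its matrix, and so it uses exactly \emph{nine dimensions} (Theorem~\ref{thm:so3}).
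\item The bound on $N$ has the \emph{optimal order}, and optimal encoders can be \emph{far from injective} (Theorem~\ref{thm:berger}).
\end{itemize}

Section~\ref{sec:sat} derives an optimality certificate and bounds the latent dimension. Section~\ref{sec:unique} proves generic uniqueness. Section~\ref{sec:examples} computes optimal encoders explicitly and lists what remains open.

\section{A finite latent dimension for low bending and low distortion encoders}
\label{sec:sat}
Let $(M,g)$ be a smooth, closed, connected Riemannian manifold of dimension $m\geq2$. Its unit sphere bundle $SM$, with fibers $S_x$, carries the Liouville measure, and $\fint$ denotes a mean value. For $(x,v)\in SM$ we write
\[
X\phi=\tfrac{\opd}{\opd t}\phi(\exp_xtv)|_{t=0},\qquad X^2\phi=\tfrac{\opd^2}{\opd t^2}\phi(\exp_xtv)|_{t=0}.
\]
An \emph{encoder} is a map $\phi\in H^2(M,\R^l)$ for some $l$. It induces the possibly degenerate metric $h_\phi(v,v)=|X\phi|^2$. We let $d(\phi)$ be the dimension of the affine span of its essential image.

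\paragraph{The loss functional.}
Fix $\lambda>0$ and $c\geq0$. The local low bending and low distortion loss is
\begin{equation}
\E(\phi)=\fint_{SM}f(|X\phi|^2)+\lambda|X^2\phi|^2,\qquad f(t)=t+\frac{(1+c^2)^2}{t+c^2}-2-c^2 .
\end{equation}
The choice $c=0$ is the singular penalty of \cite{BRRW21}, and $c>0$ is the penalty of \cite{BRRW24}. Note that $f(1)=f'(1)=0$, $f'<1$ and $f''>0$. A \emph{local minimizer} is an encoder of finite loss which minimizes $\E$ in a neighborhood in $H^2(M,\R^l)$. An encoder is \emph{optimal} if it minimizes $\E$ among the encoders of all latent dimensions. For fixed $l$, the direct method gives a minimizer whenever the infimum is finite \cite[Thm.~2]{BRRW21}.

\paragraph{A certificate for global optimality.}
To an encoder $\phi$ of finite loss we associate the \emph{stress form}
\[
L_\phi(u,z)=\fint_{SM}f'(|X\phi|^2)\,Xu\,Xz+\lambda\,X^2u\,X^2z
\]
on scalar functions. Since $f'<1$, the value $L_\phi(u)=L_\phi(u,u)\in[-\infty,\infty)$ is defined for every $u\in H^2(M)$. For vector-valued arguments we sum over the components. The spherical means are
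\begin{equation}\label{eq:means}
\fint_{S_x}|Xu|^2=\frac{|\nabla u|^2}{m},\qquad
\fint_{S_x}|X^2u|^2=\frac{2|\Hess u|^2+(\Delta u)^2}{m(m+2)}\geq\frac{(\Delta u)^2}{m^2}.
\end{equation}
(The trace term is missing from the Frobenius norm expression in \cite[Prop.~2]{BRRW21}. We work with the double integral, which is the limit of the sampled loss.) By Bochner's formula, $L_\phi$ is the form of the operator
\begin{equation}\label{eq:op}
\Lop_{g,h}u=\beta\Delta^2u-\Div(\tau\,\opd u),\qquad
\tau=\sigma-\tfrac23\beta\Ric,\qquad
\sigma=\fint_{S_x}f'(h(v,v))\,v\otimes v,
\end{equation}
where $h=h_\phi$ and $\beta=3\lambda/(m(m+2))$. Differentiating $\E(s\phi)$ at $s=1$ shows that every local minimizer satisfies $L_\phi(\phi)=0$. The next statement is the continuum form of the rank deficiency argument in \cite{BuMo05,JBAS10}.

\begin{proposition}[optimality certificate]\label{prop:cert}
Let $\E(\phi)<\infty$ and suppose that
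\begin{equation}\label{eq:cert}
L_\phi(\phi)=0,\qquad L_\phi(u)\geq0\quad\text{for all }u\in H^2(M).
\end{equation}
Then $\phi$ is optimal, and an encoder $\psi$ is optimal if and only if $h_\psi=h_\phi$ and $L_\phi(\psi)=0$. Condition \eqref{eq:cert} holds for every local minimizer in $\R^l$ with $d(\phi)<l$, and hence for every optimal encoder.
\end{proposition}
\begin{proof}
Strict convexity of $f$ gives $\E(\psi)\geq\E(\phi)+L_\phi(\psi)-L_\phi(\phi)$, with equality if and only if $|X\psi|=|X\phi|$ almost everywhere. This proves the first claim. If $d(\phi)<l$, choose a unit vector $e$ normal to the affine span of $\phi$. For $t>0$,
\[
\frac{\E(\phi+\sqrt t\,ue)-\E(\phi)}t=\fint_{SM}\frac{f(|X\phi|^2+t|Xu|^2)-f(|X\phi|^2)}t+\lambda|X^2u|^2 .
\]
The left side is nonnegative for small $t$. The right side decreases to $L_\phi(u)$ as $t\to0$. Finally, an optimal encoder into $\R^l$ is also a minimizer in $\R^{l+1}$.
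\end{proof}

Thus a single unused principal direction certifies that a local minimizer is optimal. It remains to show that such a direction exists when $l$ is large.

\paragraph{The singular distortion penalty.}
For $c=0$ a small perturbation of a local minimizer may have infinite loss, so that even the Euler--Lagrange equation needs justification. We obtain it from random perturbations. As in \cite{MMMO17}, averaging over directions also gives an error bound of order $1/l$. Put $Q(u)=\fint_{SM}|Xu|^2+\lambda|X^2u|^2$.

\begin{proposition}[optimality conditions for the singular penalty]\label{prop:sing}
Let $c=0$, $l\geq5$, and let $\phi$ be a local minimizer in $\R^l$. Then
\begin{equation}\label{eq:stab}
\Big(1-\frac4l\Big)\fint_{SM}\frac{|Xu|^2}{|X\phi|^4}\leq Q(u)\qquad\text{for all }u\in H^2(M).
\end{equation}
Moreover, $\fint_{SM}|X\phi|^{-4}+Q(\phi)\leq C(M,g,\lambda)$, and $L_\phi(\phi_i,u)=0$ for all $i$ and all smooth $u$. Every encoder $\psi$ satisfies $\E(\phi)+2\leq(1-4/l)^{-1/2}(\E(\psi)+2)$.
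\end{proposition}
\begin{proof}
Let $Y$ be uniformly distributed on $S^{l-1}$, let $u$ be smooth, and write $w=X\phi$. For small $t$ we have $\Ex\,\E(\phi+tuY)\geq\E(\phi)$, that is,
\[
\fint_{SM}t^{-2}\big(|w|^{-2}-\Ex|w+t(Xu)Y|^{-2}\big)\leq Q(u).
\]
The function $|w|^{-2}$ is superharmonic on $\R^l$, with Laplacian $-2(l-4)|w|^{-4}$. Hence the integrand is nonnegative and tends to $(1-4/l)|w|^{-4}|Xu|^2$. Fatou's lemma yields \eqref{eq:stab}, first for smooth $u$ and then by density. Inserting the components of a fixed smooth immersion bounds $\fint|w|^{-4}$. The identity $L_\phi(\phi)=0$ reads $Q(\phi)=\fint|w|^{-2}$, so $Q(\phi)$ is bounded as well.

For a unit vector $e$ and $a\in\R$ we claim that
\[
\big|\Ex|w+a(e+Y)|^{-2}-|w|^{-2}\big|\leq C|a||w|^{-3}.
\]
For $|a|\leq|w|/4$ this is the mean value theorem. Otherwise we use that $y\mapsto\Ex|y+aY|^{-2}$ is radial and superharmonic, so it is bounded by its value $a^{-2}\leq16|w|^{-2}$ at the origin. By dominated convergence, $t\mapsto\Ex\,\E(\phi+tu(e+Y))$ is therefore differentiable at its local minimum $t=0$. Its derivative there is $2L_\phi(\phi\cdot e,u)$.

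Finally, with $\theta=1-4/l$, inequality \eqref{eq:stab} gives
\[
\E(\psi)+2\geq\fint_{SM}\theta\frac{|X\psi|^2}{|w|^4}+\frac1{|X\psi|^2}\geq2\sqrt\theta\fint_{SM}|w|^{-2}=\sqrt\theta\,(\E(\phi)+2).\qedhere
\]
\end{proof}

On surfaces these bounds are just enough to keep the differential nondegenerate. We play H\"older continuity against integrability of a negative power, as in \cite{HeKr09}, twice and both times at the borderline exponent.

\begin{proposition}[uniform immersion of surfaces]\label{prop:surf}
Let $c=0$ and $m=2$. There is $\delta>0$, depending only on $(M,g)$ and $\lambda$, such that $|X\phi|\geq\delta$ for every local minimizer in every dimension $l\geq5$.
\end{proposition}
\begin{proof}
All constants below are independent of $\phi$ and $l$. For a unit vector $e\in\R^l$, Proposition~\ref{prop:sing} gives
\[
\Delta^2(\phi\cdot e)=\Div F_e,\qquad|F_e|\leq C\Big(|\opd\phi|+\fint_{S_x}|X\phi|^{-3}\Big),
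\]
and it bounds $F_e$ in $L^{4/3}$. By elliptic regularity, $\opd(\phi\cdot e)$ is bounded in $W^{2,4/3}\subset C^{1/2}$. Taking the supremum over $e$, the singular values $s_1\geq s_2$ of $\opd\phi$ are bounded in $C^{1/2}$. For every $x$ it follows that
\[
\int_M\big(s_1(x)+Cd_M(x,y)^{1/2}\big)^{-4}\opd V_g(y)\leq\int_Ms_1^{-4}\,\opd V_g\leq C.
\]
The left side diverges logarithmically as $s_1(x)\to0$. Hence $C^{-1}\leq s_1\leq C$.

Since $|X\phi|^2=s_1^2\sin^2\vartheta+s_2^2\cos^2\vartheta$ on $S_x$, the mean $\fint_{S_x}|X\phi|^{-q}$ is now comparable to $s_2^{1-q}$ for $q=3,4$. Thus $\int_Ms_2^{-3}\leq C$ and $|F_e|\leq Cs_2^{-2}$, so $F_e$ is bounded in $L^{3/2}$. As $W^{2,3/2}\subset C^{2/3}$, we obtain
\[
\int_M\big(s_2(x)+Cd_M(x,y)^{2/3}\big)^{-3}\opd V_g(y)\leq C.
\]
The same logarithmic divergence bounds $s_2$ from below.
\end{proof}

\paragraph{Saturation of the latent dimension.}
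The general theory covers the cases
\begin{equation}\tag{H}\label{H}
c>0\text{ and }m\geq2,\qquad\text{or}\qquad c=0\text{ and }m=2.
\end{equation}
Set $\kappa=-f'(0)$ in the first case and $\kappa=\delta^{-4}$ in the second. Let $N$ be the number of eigenvalues of $-\Delta$ in $(0,m\kappa/\lambda]$, counted with multiplicity. In the second case we increase $N$ to $4$ if it is smaller.

\begin{theorem}[finite latent dimension and absence of spurious minima]\label{thm:sat}
Assume \eqref{H} and let $l>N$. Then $\E$ has a minimizer in $H^2(M,\R^l)$. Every local minimizer $\phi$ is smooth and optimal and satisfies $d(\phi)\leq N$. All optimal encoders induce the same metric, and for $c=0$ they are immersions.
\end{theorem}
\begin{proof}
The infimum is finite, by Whitney's theorem if $c=0$, so it is attained. Let $\phi$ be a local minimizer. Then $-\kappa\leq f'(|X\phi|^2)\leq1$ and $L_\phi(\phi_i,\cdot)=0$ on $H^2(M)$. For $c=0$ this uses Propositions~\ref{prop:sing} and~\ref{prop:surf}. The centered components of $\phi$ span a space of dimension $d(\phi)$. Each $u$ in this space has $L_\phi(u)=0$, and \eqref{eq:means} implies
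\[
\|\Delta u\|_{L^2}^2\leq\frac{m\kappa}\lambda\|\nabla u\|_{L^2}^2 .
\]
No nonzero $u$ with this property is orthogonal to all eigenfunctions with eigenvalue at most $m\kappa/\lambda$. Therefore $d(\phi)\leq N<l$, and Proposition~\ref{prop:cert} applies.

In the equation $\beta\Delta^2\phi=\Div(\tau\,\opd\phi)$ the tensor $\tau$ is bounded. So $\opd\phi\in L^p$ implies $\phi\in W^{3,p}$, and iteration gives $\phi\in C^{2,\alpha}$. Since $\tau$ is a smooth function of $x$ and $\opd\phi$ on the relevant range, Schauder theory gives smoothness.
\end{proof}

For $c>0$ the proof shows slightly more. If $l>N$, every critical point which is not optimal has a direction $ue$ of negative second variation $2L_\phi(u)$.

\paragraph{Positive locality radius.}
Training uses Monte Carlo samples of the nonlocal loss
\[
\E^\eps(\phi)=\fint_M\fint_{B_\eps(x)}f(|\partial\phi|^2)+\lambda|\partial^2\phi|^2\,\opd V_g(y)\,\opd V_g(x),
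\]
where $\partial\phi=(\phi(y)-\phi(x))/r$ and $\partial^2\phi=4(\phi(x)-2\phi(z)+\phi(y))/r^2$. Here $r=d_M(x,y)$, and $z$ is the geodesic midpoint. Let $H_\eps$ be the Hilbert space of all $u\in L^2(M)$ with zero mean and square integrable $\partial u$ and $\partial^2u$. In contrast to \cite{BRRW24}, we impose no further regularity on the encoders.

\begin{theorem}[saturation for the nonlocal loss]\label{thm:nonlocal}
Let $c>0$. There are $\rho>0$ and $N'\leq C_m\vol(M)\rho^{-m}$ such that, for all $\eps\leq\rho$ and $l>N'$, the loss $\E^\eps$ has a minimizer in $H_\eps^l$. Every local minimizer satisfies $d(\phi)\leq N'$ and minimizes $\E^\eps$ over all latent dimensions.
\end{theorem}
\begin{proof}
Choose $\rho_0$ below the injectivity radius such that the Jacobian of each $\exp_x$ lies in $[2^{-1/2},2^{1/2}]$ on the $\rho_0$-ball. Write $y=\exp_xrv$, and let $\|\cdot\|$ be the $L^2$-norm for the product of the normalized Liouville measure and $m\eps^{-m}r^{m-1}\opd r$. For $\eps\leq\rho_0$ this measure agrees with the one in $\E^\eps$ up to a factor $2$.

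The geodesic flow induces a unitary group $U_r$ on $L^2(SM)$, and in this space
\[
\|U_ru-u\|^2\leq4\|U_{r/2}u-u\|^2\leq4\|U_ru-2U_{r/2}u+u\|\,\|u\|.
\]
Averaging over $r$ yields $\|\partial u\|^2\leq\|\partial^2u\|\|u\|$. Next, the mean of $|e^{ir\omega}-1|^2/r^2$ over $r$ is at least $c_m\min(\omega^2,\eps^{-2})$. On the other hand, $|e^{is\omega}-1|^2\leq4\rho^2\min(\omega^2,\eps^{-2})$ whenever $0\leq s\leq\rho$ and $\eps\leq\rho$. The spectral theorem therefore gives $\|U_su-u\|^2\leq C_1\rho^2\|\partial u\|^2$ with $C_1=4/c_m$. If $Tu(x)$ denotes the mean of $u\circ\exp_x$ over the $\rho$-ball, then
\begin{equation}\label{eq:T}
2\|u\|^2-2\langle Tu,u\rangle\leq C_1\rho^2\|\partial u\|^2 .
\end{equation}
For $\rho\leq\rho_0$ the operator $T$ is self-adjoint on $L^2(M)$, and its squared Hilbert--Schmidt norm is at most $C\vol(M)\rho^{-m}$.

Fix $\rho=\min\{\rho_0,(\lambda/(4C_1\kappa))^{1/2}\}$ and $N'=4\|T\|_{HS}^2$. Let $q(u)$ be the mean of $\lambda|\partial^2u|^2-\kappa|\partial u|^2$ for the measure in $\E^\eps$. If $q(u)\leq0$, then $\lambda\|\partial^2u\|^2\leq4\kappa\|\partial u\|^2$. Hence $\lambda\|\partial u\|^2\leq4\kappa\|u\|^2$, and \eqref{eq:T} gives $\langle Tu,u\rangle\geq\frac12\|u\|^2$. So every subspace of $H_\eps$ on which $q\leq0$ has dimension at most $N'$.

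In particular, $q$ is the sum of a nonnegative form and a form of finite rank. Since $w\mapsto f(|w|^2)+\kappa|w|^2$ is convex, $\E^\eps$ is weakly lower semicontinuous. It is coercive by \eqref{eq:T}, because $T$ is compact and its top eigenvalue $1$ belongs only to the constants. Thus a minimizer exists. By the Euler--Lagrange equation, $q\leq0$ on the span of the components of any local minimizer, so $d(\phi)\leq N'<l$. The proof of Proposition~\ref{prop:cert} now applies with $\partial,\partial^2$ in place of $X,X^2$.
\end{proof}

\section{Uniqueness of the optimal encoder for generic metrics}
\label{sec:unique}
In this section we assume \eqref{H}, fix $\lambda$ and $c$, and vary $g$. All optimal encoders induce the same metric $h_g$ and hence have the same stress form $L_g\geq0$. Its kernel $V_g\subset H^2(M)/\R$ is finite-dimensional. For $n$-tuples of functions $u,w$ and a symmetric $n\times n$ matrix $A$ we define the symmetric tensor field
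\[
A[u,w]=\tfrac12\sum_{a,b}A_{ab}\,(\opd u_a\otimes\opd w_b+\opd w_b\otimes\opd u_a).
\]
Let $u=(u_1,\ldots,u_n)$ be a basis of $V_g$. By Proposition~\ref{prop:cert}, the optimal encoders are, up to translation, the maps $Bu$ whose Gram matrix $K=B^TB$ satisfies $K[u,u]=h_g$. Two of them are congruent if and only if they have the same $K$.

We call $A$ a \emph{relation} if $A[u,u]=0$. Let $n(g)=\dim V_g$, and let $n'(g)$ be the dimension of the space of relations. If $n'(g)=0$, the optimal encoder is unique up to rigid motion. We will show that a nonzero relation cannot persist under all conformal perturbations of $g$.

\paragraph{Continuous dependence on the metric.}
We temporarily admit metrics of class $C^4$. The proofs of Propositions~\ref{prop:cert}--\ref{prop:surf} and Theorem~\ref{thm:sat} apply to them, except that the bootstrap stops at $C^{2,\alpha}$. The numbers $\delta^{-1}$ and $N$ and the elliptic constants are locally bounded in $g$.

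\begin{proposition}[semicontinuity]\label{prop:usc}
Let $g_i\to g$ in $C^4$. Then $h_{g_i}\to h_g$ uniformly, and every $H^2$-bounded sequence $u^i\in V_{g_i}$ has a subsequence converging in $C^2$ to an element of $V_g$. For large $i$ we have $n(g_i)\leq n(g)$ and $n'(g_i)\leq n'(g)$.
\end{proposition}
\begin{proof}
Take centered optimal encoders for $g_i$ in a fixed $\R^l$. Comparison with a fixed encoder bounds them in $H^2$, and hence in $C^{2,\alpha}$. Any $C^2$-limit satisfies \eqref{eq:cert} for $g$ and so induces $h_g$. Thus $h_{g_i}\to h_g$ uniformly and $L_{g_i}\to L_g$ in norm. The same elliptic estimates apply to $u^i$. Along subsequences, orthonormal bases of $V_{g_i}$ therefore converge to orthonormal systems in $V_g$, and orthonormal systems of relations converge to orthonormal systems of relations.
\end{proof}

\paragraph{Linearization under conformal perturbations.}
Solutions of degenerate convex programs need not be Lipschitz functions of their parameters. Here a Lipschitz bound follows from the constancy of $n(g)$. For a smooth metric $g$ write $h=h_g$, $\Lop=\Lop_{g,h}$ and
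\[
D(\zeta,u)=\tfrac{\opd}{\opd t}\big|_{t=0}\,\Lop_{e^{t\zeta}g,\,h}\,u .
\]
Fix an integer $s>m/2+4$, so that $H^s(M)\subset C^4(M)$.

\begin{proposition}[linearized persistence of relations]\label{prop:lin}
Let $g$ be smooth and let $u$ be a basis of $V_g$. Suppose that $n(e^\zeta g)$ and $n'(e^\zeta g)$ are constant for $\zeta$ near $0$ in $H^s$. Then for every $\zeta\in H^s$ there are $w\in H^{s+1}(M,\R^n)$ and a symmetric tensor field $\omega$ of class $H^s$ such that
\begin{equation}\label{eq:lin}
\Lop w+D(\zeta,u)=\Div(\omega\,\opd u),
\end{equation}
and such that $A[u,w]$ is smooth for every relation $A$.
\end{proposition}
\begin{proof}
For small $t>0$ let $h_t,L_t,V_t$ belong to $e^{t\zeta}g$, and put $\delta_t=t+\|h_t-h\|_{L^2}$. The functions $u_a$ are smooth and lie in the kernel of $L_g$, so $|L_t(u_a,z)|\leq C\delta_t\|z\|_{H^2}$. The nonnegative elliptic form $L_g$ is coercive on the orthogonal complement $V_g^\perp$ in $H^2(M)/\R$, and hence so is $L_t$. Since $\dim V_t=n$, the space $V_t$ has a basis $u^t=u+w^t$ with $w^t_a\in V_g^\perp$. From
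\begin{equation}\label{eq:wt}
L_t(w_a^t,z)=-L_t(u_a,z)\qquad\text{for all }z\in H^2(M)
\end{equation}
we get $\|w^t\|_{H^2}\leq C\delta_t$. By Proposition~\ref{prop:usc}, $w^t\to0$ also in $C^2$.

Write $h_t=K_t[u^t,u^t]$ and $h=K_0[u,u]$ with $K_t,K_0\geq0$. Integrating the trace shows that $K_t$ is bounded. We have
\[
\frac{h_t-h}{\delta_t}=\frac{(K_t-K_0)[u,u]}{\delta_t}+2K_t\Big[u,\frac{w^t}{\delta_t}\Big]+K_t\Big[w^t,\frac{w^t}{\delta_t}\Big].
\]
Along a sequence $t\to0$ we may assume that $t/\delta_t\to\theta$, that $K_t\to K\geq0$, and that $w^t/\delta_t\to w$ weakly in $H^2$ and strongly in $H^1$. The last term tends to zero in $L^2$. The first term on the right is then bounded, and it lies in the finite-dimensional space of smooth tensors $F=\{B[u,u]:B=B^T\}$. After passing to a further subsequence, $(h_t-h)/\delta_t$ converges strongly in $L^2$ to some $\chi$ with
\begin{equation}\label{eq:chi}
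\chi\in2K[u,w]+F,\qquad\theta+\|\chi\|_{L^2}=1 .
\end{equation}
Divide \eqref{eq:wt} by $\delta_t$. Since $h_t\to h$ uniformly, the limit is
\begin{equation}\label{eq:lintheta}
\Lop w+\theta D(\zeta,u)=\Div(\omega\,\opd u),\qquad\omega=\fint_{S_x}f''(h(v,v))\,\chi(v,v)\,v\otimes v .
\end{equation}

Suppose that $\theta=0$. Testing \eqref{eq:lintheta} with the $u_b$ shows that $\omega$ is $L^2$-orthogonal to $F$. Testing with the $w_b$ then gives
\[
\fint_{SM}f''(h(v,v))\,\chi(v,v)^2=2\sum_{a,b}K_{ab}\fint_M\omega(\opd u_a,\opd w_b)=-2\sum_{a,b}K_{ab}L_g(w_a,w_b)\leq0 .
\]
So $\chi=0$, contrary to \eqref{eq:chi}. Hence $\theta>0$, and dividing $w,\chi,\omega$ by $\theta$ gives \eqref{eq:lin}.

We have $D(\zeta,u)\in H^{s-3}$. If $w\in H^k$, then $\omega\in H^{k-1}$ by \eqref{eq:chi}, and \eqref{eq:lin} yields $w\in H^{\min(k+2,s+1)}$. Thus $w\in H^{s+1}$ and $\omega\in H^s$.

Finally, limits of relations for $u^t$ are relations for $u$, and the two spaces have equal dimension. So each relation $A$ is a limit of matrices $A_t$ with $A_t[u^t,u^t]=0$. Expanding this identity and dividing by $\delta_t$ shows that $A[u,w]\in F$.
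\end{proof}

\paragraph{Relations cannot persist.}
The tensor $\omega$ is the unknown response of the minimizer. It enters \eqref{eq:lin} with two derivatives fewer than $\zeta$ and $u$ together carry in $D$. We show that it therefore cannot cancel the effect of a rough $\zeta$ on $A[u,w]$.

\begin{proposition}[absence of persistent relations]\label{prop:symbol}
Under the assumptions of Proposition~\ref{prop:lin}, $n'(g)=0$.
\end{proposition}
\begin{proof}
Suppose that $A\neq0$ is a relation, and write $\langle a,b\rangle=a^TAb$ on $\R^n$.

\emph{Step 1: the relation vanishes to a finite order.}
The $u_a$ are independent modulo constants. Hence there are a point $x_1$ and a coordinate direction with $A\partial_iu(x_1)\neq0$, and $z=\langle\partial_iu(x_1),u-u(x_1)\rangle$ is a nonconstant solution of $\Lop z=0$. In any chart, $U=(z,\partial_1z,\ldots,\partial_mz,\Delta z)$ locally satisfies $|\Delta U|\leq C(|U|+|\nabla U|)$. By Aronszajn's theorem \cite{Ar57}, a smooth solution of such a system of inequalities which vanishes to infinite order at a point vanishes nearby. Since $M$ is connected, $z$ has a nonzero derivative at $x_1$.

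Fix a chart around $x_1$. There is a least $j\geq2$ such that $\langle\partial_iu,\partial^\nu u\rangle$ is not identically zero on the chart for some $i$ and some $|\nu|=j-1$. As $A$ is a relation, $j\geq3$. Choose a point $x_0$ where one of these products is nonzero, and change coordinates linearly so that $g(x_0)$ is the identity.

By the Leibniz rule, $\langle\partial^\alpha u,\partial^\nu u\rangle$ vanishes on the chart for $\alpha,\nu\neq0$ with $|\alpha|+|\nu|<j$. For $|\alpha|+|\nu|=j$, moving one derivative to the other factor changes the sign, as long as both factors remain differentiated. Since $j\geq3$, such moves connect all splittings of $\alpha+\nu$. Thus
\[
S(\eta^{\alpha+\nu})=(-1)^{|\alpha|-1}\langle\partial^\alpha u,\partial^\nu u\rangle(x_0)
\]
defines a nonzero linear functional on the homogeneous polynomials of degree $j$ in $\eta\in\R^m$. Symmetry of $A$ forces $j$ to be even, so $j\geq4$. If $j>4$, we differentiate $\Lop u=0$ exactly $j-5$ times and pair the result with $\partial_iu$. Only the top order terms survive, and we obtain
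\begin{equation}\label{eq:biharm}
S(|\eta|^4q)=0\qquad\text{for all homogeneous $q$ of degree $j-4$.}
\end{equation}

\emph{Step 2: a principal symbol vanishes.}
Let $G$ be a parametrix of $\Lop$. It is a classical pseudodifferential operator with principal symbol $\beta^{-1}|\xi|^{-4}$. Consider a bilinear differential expression
\[
B(\zeta,u)=\sum_{|\alpha|+|\gamma|\leq k,\ \gamma\neq0}b_{\alpha\gamma}\,\partial^\alpha\zeta\,\partial^\gamma u
\]
with smooth coefficients, and put $T_B\zeta=A[u,GB(\zeta,u)]$. Let $P_{i\alpha\gamma}$ be the full symbol of $\partial_i\circ G\circ b_{\alpha\gamma}$, which has order $-3$. By the composition formula, the $(i,i')$ entry of $T_B$ has in the chart the symbol
\[
\sum_{\alpha,\gamma,\nu}\frac{(-\mathrm i)^{|\nu|}}{\nu!}\,\partial_\xi^\nu P_{i\alpha\gamma}(x,\xi)\,(\mathrm i\xi)^\alpha\,\langle\partial_{i'}u,\partial^{\nu+\gamma}u\rangle(x),
\]
understood asymptotically and symmetrized in $i,i'$. Terms with $|\nu|+|\gamma|<j-1$ vanish identically. Hence $T_B$ has order at most $k-2-j$ in the chart. Its symbol of this order comes from the terms with $|\alpha|+|\gamma|=k$ and $|\nu|+|\gamma|=j-1$. By Taylor's formula, at $x_0$ it is a nonzero constant times
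\begin{equation}\label{eq:symbol}
S\left(\left[\frac{\eta_{i'}(\xi+\eta)_i+\eta_i(\xi+\eta)_{i'}}{|\xi+\eta|^4}\,b(\xi,\eta)\right]_j\right),\qquad
b(\xi,\eta)=\sum_{|\alpha|+|\gamma|=k}b_{\alpha\gamma}(x_0)(\mathrm i\xi)^\alpha(\mathrm i\eta)^\gamma.
\end{equation}
Here $[\cdot]_j$ is the part of degree $j$ in the Taylor series at $\eta=0$.

The expression $D$ has this form with $k=4$. The expression $\Div(\omega\,\opd u)$ has it with $k=2$ in each component of $\omega$, so the corresponding operator has order $-j$. Apply $G$ to \eqref{eq:lin} and use that $A[u,w]$ is smooth and $\omega\in H^s$. It follows that $T_D\zeta\in H^{s+j}_{\mathrm{loc}}$ in the chart for every $\zeta\in H^s$. By the closed graph theorem and testing with oscillating functions, the symbol of order $2-j$ of $T_D$ vanishes. So \eqref{eq:symbol} is zero for $B=D$ and all $\xi\neq0$.

\emph{Step 3: evaluation of the symbol.}
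Let $|\xi|=1$ and abbreviate
\[
t=\xi\cdot\eta,\qquad p=|\eta|^2,\qquad Z=|\xi+\eta|^2=1+2t+p,\qquad\mu=\tfrac m2-1.
\]
In the conformal direction $\zeta$, the derivative of $\Delta u$ is $-\zeta\Delta u+\mu\nabla\zeta\cdot\nabla u$, and the derivative of $\Ric$ is $-\mu\Hess\zeta-\frac12(\Delta\zeta)g$. Therefore $\Delta^2u$ contributes $(Z+p)(\mu t-p)$ to the terms of total order four, and $\Div(\Ric\opd u)$ contributes $-\mu t(1+t)-\frac12(t+p)$. By \eqref{eq:op}, $b/Z^2=\frac\beta3R$ with
\[
R=\frac{3(Z+p)(\mu t-p)-2\mu t(1+t)-t-p}{Z^2}.
\]
Write $R_k=[R]_k$. Contracting \eqref{eq:symbol} with $\mathrm{Id}-\xi\otimes\xi$ and with $\xi\otimes\xi$ gives
\begin{equation}\label{eq:two}
S\big((p-t^2)R_{j-2}\big)=0,\qquad S\big(tR_{j-1}+t^2R_{j-2}\big)=0 .
\end{equation}
With $y=1+2t$ we have, modulo $p^2$,
\[
R\equiv\mu-\frac{3\mu+1}{2y}+\frac{\mu+1}{2y^2}+p\Big(\frac{\mu-3}y-\frac{\mu+1}{y^3}\Big).
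\]
Expanding in $t$ yields, for $k\geq0$,
\begin{equation}\label{eq:coef}
R_{k+2}\equiv(-2)^k\Big((mk+4)\,t^{k+2}-\big(4+\tfrac m4k(k+3)\big)\,p\,t^k\Big)\pmod{p^2}.
\end{equation}
In particular, $R_2=4(t^2-p)$. If $j=4$, the first identity in \eqref{eq:two} thus reads $S((p-t^2)^2)=0$. The mean of $(p-t^2)^2$ over all unit vectors $\xi$ is a positive multiple of $p^2$, since $m\geq2$. So \eqref{eq:biharm} also holds for $j=4$, and we may always compute modulo $p^2$.

Let $k=j-4$, $a_1=mk+4$ and $a_2=8+\frac m4k(k+7)$. By \eqref{eq:coef}, the identities \eqref{eq:two} become
\[
a_1S(t^j)=a_2S(pt^{j-2}),\qquad(a_1+2m)S(t^j)=(a_2+2m-4)S(pt^{j-2}).
\]
Since $a_2>a_1>0$, we have
\[
a_1(a_2+2m-4)-a_2(a_1+2m)=2m(a_1-a_2)-4a_1<0 .
\]
Hence $S((\xi\cdot\eta)^j)=0$ for every unit vector $\xi$. These powers span the homogeneous polynomials of degree $j$. So $S=0$, a contradiction.
\end{proof}

\paragraph{Identifiability of the encoder.}
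We can now prove the main result.

\begin{theorem}[a canonical encoder for generic metrics]\label{thm:main}
Assume \eqref{H} and fix $\lambda>0$. The smooth metrics $g$ with $n'(g)=0$ form a $C^\infty$-open set which is $C^\infty$-dense in every conformal class. For each of them there are $d\leq N$ and a smooth map $\phi_*:M\to\R^d$ with the following properties.
\begin{itemize}
\item[(i)] For $l\geq d$, the minimizers of $\E$ in $H^2(M,\R^l)$ are exactly the maps $\iota\circ\phi_*$, where $\iota:\R^d\to\R^l$ is affine and isometric.
\item[(ii)] For $l>N$ there are no other local minimizers.
\item[(iii)] For $l<d$ the infimum of $\E$ is strictly larger than $\E(\phi_*)$.
\end{itemize}
\end{theorem}
\begin{proof}
Openness follows from Proposition~\ref{prop:usc}. Let $g_0$ be smooth, and let $\mathcal U$ be an open neighborhood of $0$ in $H^s(M)$. Choose $\zeta_0\in\mathcal U$ minimizing $(n+n')(e^{\zeta}g_0)$. Both summands are upper semicontinuous, so both are constant near $\zeta_0$. Pick a smooth $\zeta_1\in\mathcal U$ in the interior of this set of constancy. Proposition~\ref{prop:symbol} gives $n'(e^{\zeta_1}g_0)=0$. As $s$ can be arbitrarily large, density follows.

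If $n'(g)=0$, all optimal encoders have the same Gram matrix $K$. Let $\phi_*$ be one of them, regarded as a map into its affine span $\R^d$. Then (i) is immediate, and (ii) follows from Theorem~\ref{thm:sat}. For $l<d$ the infimum is infinite or attained, and no encoder into $\R^l$ is optimal. This proves (iii).
\end{proof}

\section{Explicitly solvable data manifolds}
\label{sec:examples}
In the following examples we verify \eqref{eq:cert} directly, so every $c\geq0$ is allowed.

\paragraph{Rotations of an object.}
We begin with the manifolds for which first eigenfunctions are optimal, as in the equality case of Reilly's inequality \cite{Re77}.

\begin{proposition}[encoders by first eigenfunctions]\label{prop:einstein}
Let $\Ric=\varrho g$ with constant $\varrho$. Suppose that $M$ has an isometric immersion $\Phi$ by eigenfunctions for the first positive eigenvalue $\Lambda_1$ of $-\Delta$. Assume that
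\[
r^2:=(1+c^2)\Big(1+\lambda\frac{3\Lambda_1-2\varrho}{m+2}\Big)^{-1/2}-c^2>0,
\]
which always holds for $c=0$. Up to translation, the optimal encoders are exactly the maps by first eigenfunctions which induce the metric $r^2g$.
\end{proposition}
\begin{proof}
By \eqref{eq:means} and Bochner's formula, $(3\Lambda_1-2\varrho)/(m+2)=\fint|X^2\Phi|^2\geq0$. The definition of $r$ gives $f'(r^2)/m-\frac23\beta\varrho=-\beta\Lambda_1$. Hence
\[
L_{r\Phi}(u)=\beta\fint_M(\Delta u)^2-\Lambda_1|\nabla u|^2 .
\]
This form is nonnegative, and its kernel consists of the constants and the first eigenspace. Now apply Proposition~\ref{prop:cert}.
\end{proof}

The rotation dataset in \cite{BRRW21} uses the quaternion distance $\arccos|q_1\cdot q_2|$, which makes $SO(3)$ the projective space of curvature one. The uniqueness below is a case of the rigidity of Veronese maps \cite{dCWa71}. We include a short argument.

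\begin{theorem}[nine dimensions for the rotation group]\label{thm:so3}
Let $M=SO(3)$ and $r^2=(1+c^2)(1+4\lambda)^{-1/2}-c^2>0$. Up to rigid motion, the only optimal encoder is $R\mapsto rR/\sqrt8\in\R^{3\times3}$. It spans nine dimensions. For $c=0$ and every $\lambda>0$, the minimal loss is $2\sqrt{1+4\lambda}-2$ for all $l\geq9$, and the infimum is strictly larger for $l\leq8$.
\end{theorem}
\begin{proof}
Here $\varrho=2$ and $\Lambda_1=8$. The nine matrix entries form a basis of the first eigenspace, and $R\mapsto R/\sqrt8$ is isometric. By Proposition~\ref{prop:einstein}, it suffices to exclude relations. The value of the loss then follows by substitution.

A relation is a symmetric bilinear form $A$ on $\R^{3\times3}$ whose quadratic form $q$ vanishes on all tangent vectors of $SO(3)$. These include $a_1b_1^T\pm a_2b_2^T$ for any orthonormal pairs $(a_1,a_2)$ and $(b_1,b_2)$. Thus $A(a_1b_1^T,a_2b_2^T)=0$ and $q(a_1b_1^T)+q(a_2b_2^T)=0$. Completing the pairs to orthonormal bases, we get three numbers $q(a_ib_i^T)$ whose pairwise sums vanish. So $q$ vanishes on all matrices of rank one. By polarization, $A$ vanishes on any two standard basis matrices sharing a row or a column. The first identity covers all other pairs, and $A=0$.
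\end{proof}

\paragraph{A torus with several optimal dimensions.}
Consider the flat four-torus whose characters are $e^{\mathrm i\xi\cdot x}$ with $\xi\in\Z^4$ of even coordinate sum. The shortest nonzero frequencies split, up to sign, into the three orthogonal frames
\[
\{e_1\pm e_2,e_3\pm e_4\},\qquad\{e_1\pm e_3,e_2\pm e_4\},\qquad\{e_1\pm e_4,e_2\pm e_3\}.
\]
Each frame gives an isometric immersion $2^{-1/2}(e^{\mathrm i\xi\cdot x})_\xi$ into $\C^4$ by first eigenfunctions. For small $\lambda$, Proposition~\ref{prop:einstein} shows that every direct sum of the three maps with squared weights adding up to $r^2$ is optimal. So there are optimal encoders spanning $8$, $16$ and $24$ dimensions, and Theorem~\ref{thm:main} fails without genericity.

\paragraph{Many dimensions and loss of injectivity.}
On $S^3\subset\C^2$ consider the vector fields $E_1=(-\bar w,\bar z)$, $E_2=\mathrm iE_1$ and $E_3=(\mathrm iz,\mathrm iw)$. For an integer $k\geq1$ and $b\in[\frac12,2]$ let $g_{k,b}$ be the Berger metric with orthonormal frame
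\[
e_1=E_1/\sqrt k,\qquad e_2=E_2/\sqrt k,\qquad e_3=E_3/(k\sqrt b).
\]
In this frame $\Ric=\diag(\frac4k-2b,\frac4k-2b,2b)$, so the curvature is bounded independently of $k$. The group $\Z_k$ of $k$-th roots of unity acts isometrically by scalar multiplication. The lens space $S^3/\Z_k$ has volume $2\pi^2\sqrt b\,k$.

\begin{theorem}[sharpness and failure of injectivity]\label{thm:berger}
For every $c\geq0$ there is $\lambda_0>0$ with the following property. For all $\lambda\leq\lambda_0$ and $k\geq1$ there is $b\in[\frac12,2]$ such that $S^3$ and $S^3/\Z_k$, with the metric $g_{k,b}$, have optimal encoders, and
\begin{itemize}
\item[(i)] every optimal encoder of $S^3$ is constant on the orbits of $\Z_k$;
\item[(ii)] every optimal encoder of $S^3/\Z_k$ satisfies $k+1\leq d(\phi)\leq2k+2$. For $c>0$, the number $N$ of this lens space is at most $C(c,\lambda)\,k$.
\end{itemize}
\end{theorem}
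The bound on $\lambda$ only fixes a unit of length, since the loss is invariant under $(g,\lambda,\phi)\mapsto(a^2g,a^2\lambda,a\phi)$.
\begin{proof}
Let $\Phi(z,w)=\big(\binom ki^{1/2}z^iw^{k-i}\big)_{i=0}^k\in\C^{k+1}$. This map is equivariant under $SU(2)$. Evaluation at $(1,0)$ shows that $r\Phi$ induces $h=\diag(h_1,h_1,h_3)$ with $h_1=r^2$ and $h_3=r^2/b$. The tensors in \eqref{eq:op} are then constant in the frame, say $\sigma=\diag(\sigma_1,\sigma_1,\sigma_3)$ and $\tau=\diag(\tau_1,\tau_1,\tau_3)$.

The function $J(x)=x(2+x/b)^2$ is strictly convex on $[0,\infty)$. We choose $r$ and $b$ such that
\begin{equation}\label{eq:balance}
\tau_1=\tfrac12\beta\,(J'(1)-J(1))>0,\qquad\tau_3=-\beta bJ'(1).
\end{equation}
To see that this is possible, regard $(h_1,h_3)$ as the unknowns, with $b=h_1/h_3$. Then \eqref{eq:balance} has the form $(\sigma_1,\sigma_3)=\beta\,\Psi(h_1/h_3,1/k)$ with a fixed smooth $\Psi$. The vector $(2\sigma_1,\sigma_3)$ is the gradient of $\fint_{S^2}f(h(v,v))$ with respect to $(h_1,h_3)$. It vanishes at $(1,1)$ and has a positive definite derivative there. The implicit function theorem gives a solution near $(1,1)$ for small $\beta$, uniformly in $1/k\in[0,1]$.

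The space $L^2(S^3)$ is the orthogonal sum of the spaces of harmonic polynomials of bidegree $(n_1,n_2)$, which have dimension $n_1+n_2+1$. Put $x=|n_1-n_2|/k$. On such a space $-e_3^2$ acts as $x^2/b$, and $-e_1^2-e_2^2$ acts as
\[
\alpha=\frac{2(n_1+n_2)+4n_1n_2}k\geq2x,
\]
with equality if and only if $n_1n_2=0$. By \eqref{eq:balance}, the operator \eqref{eq:op} acts as
\[
\beta\Big(\alpha+\frac{x^2}b\Big)^2+\tau_1\alpha+\tau_3\frac{x^2}b\geq\beta x\big(J(x)-J(1)-J'(1)(x-1)\big)\geq0 .
\]
This eigenvalue is zero exactly for the bidegrees $(0,0)$, $(k,0)$ and $(0,k)$. So $r\Phi$ satisfies \eqref{eq:cert} on $S^3$, and it descends to a map satisfying \eqref{eq:cert} on the quotient.

On either manifold, a centered optimal encoder, regarded as a map into its span $\R^d$, thus has the form $\phi=\operatorname{Re}P$. Here $P=\sum_iP_iz^iw^{k-i}$ with $P_i\in\C^d$. This proves (i) and $d\leq2k+2$. Since $\phi$ induces $h$, we have $k^2|\operatorname{Im}P|^2=|E_3\phi|^2=k^2r^2$ on $S^3$. Averaging over the circle action gives $|P|^2=2r^2(|z|^2+|w|^2)^k$. Comparing coefficients, the $k+1$ vectors $P_i$ are nonzero and mutually orthogonal in $\C^d$. Hence $d\geq k+1$.

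It remains to count the eigenvalues $\alpha+x^2/b\leq3\kappa/\lambda$ on the quotient, where $x$ is an integer. For $x\neq0$, both $x$ and $\min(n_1,n_2)$ are bounded. This leaves boundedly many spaces, each of dimension $O(k)$. For $x=0$ we have $n_1=n_2=O(\sqrt k)$, and the dimensions again add up to $O(k)$.
\end{proof}

Thus the optimal latent dimension is not bounded in terms of $m$. At bounded curvature it can grow linearly with the volume. Moreover, minimizing $\E$ alone does not always produce an encoder that can be decoded, even on a simply connected manifold.

\paragraph{Remaining questions.}
For $c=0$ and $m\geq3$ we have the certificate, the approximation bound of Proposition~\ref{prop:sing} and the examples above, but we have not proved saturation for general manifolds. Generic uniqueness is proved only for the local loss. All statements on local minimizers refer to function spaces, and a network parametrization may create further local minima. Finally, $N$ grows like $\lambda^{-m/2}$ for fixed $c>0$. We do not know whether the dimension actually used on a fixed closed manifold stays bounded as $\lambda\to0$.

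\end{document}
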